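# Stable cost sharing in a pooled Brownian inventory system with general ordering cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper several retailers with correlated Brownian demands are served from one stock. Holding and backlog costs are linear, the lead time is constant, and the ordering cost is any nonnegative lower semicontinuous function of the quantity. Yao, Chao and Wu (2015) found an average-cost optimal policy for a single system with concave ordering cost. We ask whether the optimal cost of the pool can be divided so that no group gains by leaving, that is, whether the core is nonempty. If no retailer's demand is negatively correlated with total demand, then one explicit rule is in the core for every ordering cost. When retailers may also split into equal outlets, we give a necessary and sufficient condition on the demands for stability under every ordering cost; for zero lead time it is exactly this sign condition. We also show that a concave cost $c$ yields a nonempty core for all Brownian demands if and only if $c(Q)/Q$ is convex.

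## 1. Introduction

In this paper we study $n$ retailers who sell one product and may serve their demands from a common, continuously reviewed stock. An order of size $Q>0$ costs $c(Q)$, where $c:(0,\infty)\to[0,\infty)$ is lower semicontinuous. The lowest unit price obtainable with an order of at most $Q$ units is

$$a(Q)=\inf_{0<q\le Q}\frac{c(q)}{q}. \tag{1}$$

The function $a$ is nonincreasing and right-continuous, and we put $a(0)=a(0+)\in[0,\infty]$. If $c$ is concave then $a(Q)=c(Q)/Q$. Two groups of examples will behave differently.

1. *Setup, power and truckload costs.* For $c(Q)=K+c_1Q$, for $c(Q)=c_1Q^r$ with $0<r<1$, and for $c(Q)=c_1Q+K\lceil Q/\bar Q\rceil$, the function $a$ is convex.

2. *Incremental quantity discounts.* Here
$$c(Q)=\min_{1\le l\le m}(K_l+c_lQ),\qquad 0<K_1<\dots<K_m,\quad c_1>\dots>c_m>0. \tag{2}$$
If $m\ge2$ then $a$ has a concave kink at each price break.

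Optimal control of one Brownian system is well understood. Bather [2] proved that an $(s,S)$ policy minimizes the average cost under a setup cost. Yao, Chao and Wu [20] proved this for the concave costs (2), and He, Yao and Zhang [12] for general quantity-dependent setup costs. Such economies of scale are a main reason for firms to buy and stock jointly. A joint system can last only if its cost is divided so that no subgroup would do better alone. The set of these divisions is the *core*.

The core is known to be nonempty in the basic models that lack either dynamics or uncertainty. For a single period, see Hartman, Dror and Shaked [11] and Müller, Scarsini and Shaked [17]; Chen and Zhang [4] allowed a concave ordering cost. For deterministic demand, see Meca et al. [16] and, with concave ordering cost, Chen and Zhang [5]. Cost sharing in stochastic continuous-review systems was raised by Gerchak and Gupta [8]. Robinson [18] and Hartman and Dror [10] tested allocation rules against the core. The closest positive result we know is that of Klijn and Slikker [14], who proved that a consolidation game has a nonempty core when the demand processes are independent and identical.

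Here we treat unequal, correlated Brownian demands and a general ordering cost. All groups face the same constant lead time and linear holding and backlog costs, and each group is controlled optimally. We obtain three results.

- One explicit allocation is in the core for every ordering cost, provided that no retailer is negatively correlated with total demand. If retailers can subdivide, we determine exactly how much negative correlation is tolerable (Theorem 1).
- An ordering cost gives a nonempty core for all drifts and covariances if and only if $a$ is convex (Theorem 2). Thus the costs in Example 1 are always stable. Every cost (2) with a price break is unstable for some three retailers, unlike in the models of [4] and [5].
- For independent demands and any ordering cost, there is a sharing scheme under which nobody pays more when the pool grows (Theorem 3).

There are two obstacles. The choice of order quantity is a nonconvex problem, so duality does not supply a core allocation. Also, removing a retailer can increase the inventory cost of the others, because their excess stock then drains more slowly. We overcome both with an inequality for log-concave densities (Lemma 4), which bounds the growth of inventory cost in the order quantity.

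The paper is organized as follows. Section 2 states the model and results. Section 3 identifies the optimal cost of a group by the lower bound approach, and Section 4 analyses this cost. Theorems 1–3 are proved in Section 5. Section 6 extends two of the positive results to $(r,Q)$ policies with general lead-time demand.

## 2. Model and results

Let $N=\{1,\dots,n\}$. The cumulative demands $(D_1,\dots,D_n)$ form a Brownian motion with drifts $\mu_i>0$ and covariance matrix $\Sigma$, which may be singular. As in [20], demand is net of returns. For $\tau\in\mathbb R^n$ with $\sum_i\tau_i\mu_i>0$, the process $D_\tau=\sum_i\tau_iD_i$ has drift and variance parameter

$$\mu(\tau)=\sum_i\tau_i\mu_i,\qquad \sigma^2(\tau)=\tau^{\top}\Sigma\tau .$$

Orders arrive after a lead time $L\ge0$. Net inventory $z$ incurs cost at rate $g(z)=hz^++pz^-$, where $h,p>0$.

A policy consists of stopping times $T_1\le T_2\le\cdots$ tending to infinity, and quantities $\xi_j>0$ known at time $T_j$. It may use the demand history of all retailers. A system serving $D_\tau$ has inventory position $Z(t)=z_0-D_\tau(t)+\sum_{T_j\le t}\xi_j$ and average cost

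$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T g\big(Z(t)-D_\tau(t+L)+D_\tau(t)\big)\,dt+\sum_{T_j\le T}c(\xi_j)\Big].$$

Let $V(\tau)$ be the infimum over all policies, and put $V(0)=0$. For $J\subseteq N$, write $V(J)$ for the value at the indicator vector of $J$. The **core** is the set of $x\in\mathbb R^n$ such that

$$\sum_{i\in N}x_i=V(N),\qquad \sum_{i\in J}x_i\le V(J)\quad\text{for all }J\subseteq N .$$

The **$k$-fold subdivision** replaces each retailer $i$ by $k$ outlets, each with demand $D_i/k$. Its coalitions correspond to the vectors $\tau\in\{0,1/k,\dots,1\}^n$; compare Aubin [1]. Some such device is needed for a converse result. Indeed, two retailers can imitate their separate policies, so their core is never empty.

Let $U$, $Y$, $W$ be independent and, respectively, uniform on $(0,1)$, standard normal, and exponential with mean 1. Define

$$H(X)=\min_{s\in\mathbb R}\mathbb E\,g(s+X),\qquad F(Q,\alpha,\theta)=H(QU+\alpha Y+\theta W).$$

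Put $\alpha(\tau)=\sigma(\tau)\sqrt L$ and $\theta(\tau)=\sigma^2(\tau)/(2\mu(\tau))$. We show in Section 3 that

$$V(\tau)=\min_{Q\ge0}C(\tau,Q),\qquad C(\tau,Q)=\mu(\tau)a(Q)+F\big(Q,\alpha(\tau),\theta(\tau)\big). \tag{3}$$

We omit the argument when $\tau=\mathbf 1=(1,\dots,1)$. Suppose that $\sigma>0$. The shares of retailer $i$ in the mean and the variance of total demand are

$$w_i=\frac{\mu_i}{\mu},\qquad \beta_i=\frac{\operatorname{Cov}(D_i(1),D_{\mathbf 1}(1))}{\sigma^2}.$$

Each family sums to 1. With subscripts of $F$ denoting partial derivatives, let

$$A(Q)=\alpha F_\alpha(Q,\alpha,\theta),\quad B(Q)=\theta F_\theta(Q,\alpha,\theta),\quad R(Q)=F(Q,\alpha,\theta)-F(0,\alpha,\theta).$$

Our allocation is

$$x_i^*=w_iV(N)+(\beta_i-w_i)\,\pi,\qquad \pi=A(0)+2B(0). \tag{4}$$

It divides the cost by volume and then adds transfers that do not depend on the ordering cost. When $L=0$, the identity $H(W)=p\ln(1+h/p)$ gives

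$$\pi=\frac{p\sigma^2}{\mu}\ln\Big(1+\frac hp\Big).$$

Finally, put $u(Q)=A(0)-A(Q)$, $v(Q)=B(0)-B(Q)$, and

$$\rho=\inf_{Q>0}\frac{R(Q)-v(Q)}{u(Q)+2v(Q)}. \tag{5}$$

The denominator is positive by Lemma 5 below. By scaling, $\rho$ depends only on $p/h$ and $\mu\sqrt L/\sigma$. The following are the main results.

**Theorem 1.** *Suppose that $\sigma>0$. Then $0\le\rho\le1$, and $\rho=0$ if $L=0$. The following statements are equivalent.*

(i) *$\beta_i\ge-\rho w_i$ for every $i$.*

(ii) *For every ordering cost and every $k\ge1$, charging $x_i^*/k$ to each outlet of retailer $i$ is a core allocation of the $k$-fold subdivision.*

(iii) *For every cost (2) with $m=2$ and every $k\ge1$, the $k$-fold subdivision has a nonempty core.*

*In particular, if all $\beta_i\ge0$, then $x^*$ is in the core for every ordering cost and every lead time.*

**Theorem 2.** *Fix $c,h,p$ and $L$. If $a$ is convex on $(0,\infty)$, then the core is nonempty for every $n$, all positive drifts and every covariance matrix. If $a$ is not convex, then some system of three retailers has an empty core.*

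**Theorem 3.** *Suppose that the demands are independent with variance parameters $\sigma_i^2>0$, and let $c$ be any ordering cost. For $i\in J\subseteq N$, put $V_0(J)=F(0,\alpha(J),\theta(J))$ and*

$$x_i(J)=\frac{\sigma_i^2}{\sigma^2(J)}V_0(J)+\frac{\mu_i}{\mu(J)}\big(V(J)-V_0(J)\big).$$

*Then $\sum_{i\in J}x_i(J)=V(J)$, and $x_i(J)\ge x_i(J')$ whenever $i\in J\subseteq J'$.*

The scheme in Theorem 3 is population monotonic in the sense of Sprumont [19]. For single-period games with independent log-concave demands, such schemes were obtained by Chen et al. [3].

## 3. Lower bound

We begin with elementary properties of $H$ and $F$. On integrable random variables, $H$ is positively homogeneous, subadditive, and unchanged by adding constants. Jensen's inequality gives

$$H(\mathbb E[X\mid\mathcal G])\le H(X)\quad\text{for every $\sigma$-field }\mathcal G. \tag{6}$$

**Lemma 1.** *The function $F$ is convex and positively homogeneous on $\mathbb R^3$. On $[0,\infty)^3$ it is nondecreasing in each argument, and, with $\kappa=H(U)>0$,*

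$$\kappa Q\le F(Q,\alpha,\theta)\le\kappa Q+F(0,\alpha,\theta). \tag{7}$$

*Away from the origin it is continuously differentiable, and*

$$\nabla F(Q,\alpha,\theta)=\mathbb E[\zeta\,(U,Y,W)]. \tag{8}$$

*Here $\zeta=h$ if $\Xi>q$ and $\zeta=-p$ otherwise, where $\Xi=QU+\alpha Y+\theta W$ and $\mathbb P(\Xi\le q)=h/(h+p)$.*

*Proof.* Convexity and homogeneity are inherited from $H$. By (6) and independence, $F$ is minimized in each separate argument at 0. Convexity then gives monotonicity, and (7) follows from monotonicity and subadditivity.

We have $\mathbb E\zeta=0$ and $g(z)\ge\zeta z$ for all $z$. Hence, for $\Xi'=Q'U+\alpha'Y+\theta'W$,

$$\mathbb E[\zeta\Xi']\le F(Q',\alpha',\theta')\le\mathbb E\,g(\Xi'-q).$$

The two bounds coincide at $(Q,\alpha,\theta)$. Since $\Xi$ has no atoms, both have the gradient (8) there. A differentiable convex function is continuously differentiable. ∎

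The next result is essentially that of [20] and [12], and the proof follows their method. We include it because our assumptions on $c$ and on policies differ slightly.

**Proposition 1.** *Formula (3) holds for every initial position.*

*Proof.* Fix $\tau$ and suppress it. Put $g_L(z)=\mathbb E\,g(z+\alpha Y)$ and $G(z)=\mathbb E\,g_L(z+\theta W)$. Future demand increments are independent of the past, so the integrand in the average cost may be replaced by $g_L(Z(t))$. The function $G$ is convex, has slopes in $[-p,h]$, and tends to infinity at $\pm\infty$. It satisfies

$$G-\theta G'=g_L. \tag{9}$$

By the renewal-reward formula [20, Equation (8)], the $(s,s+Q)$ policy has average cost $\mu c(Q)/Q+Q^{-1}\int_s^{s+Q}G$. Therefore

$$V\le\gamma:=\inf_{Q>0}\{\mu c(Q)/Q+F(Q,\alpha,\theta)\}.$$

Since $F$ is continuous and nondecreasing in $Q$, we have $\gamma=\inf_{Q\ge0}C(\tau,Q)$. This infimum is attained, by (7) and lower semicontinuity of $a$.

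For the reverse inequality, take a large $M$ and choose $f$ with $\mu f'=\min(G,M)-\gamma$. We claim that

$$f(z)-f(y)\ge-c(z-y)\quad\text{for }y<z. \tag{10}$$

If $G\le M$ on $[y,z]$, this follows from the definition of $\gamma$. If $G\ge\gamma$ on $[y,z]$, the left side is nonnegative. Otherwise $G$ takes every value of $[\gamma,M]$ on $[y,z]$. Then

$$\mu\big(f(z)-f(y)\big)\ge\frac{(M-\gamma)^2}{2\max(h,p)}-\int_{\mathbb R}(\gamma-G)^+,$$

which is nonnegative for large $M$. This proves (10).

Let $\Gamma f=\mu(\theta f''-f')$ and $\lambda=M/(M-\theta h)\ge1$. Where $G<M$, equation (9) gives $\Gamma f+g_L=\gamma$. Where $G>M$, we have $\Gamma f=\gamma-M$ and $g_L\ge M-\theta h$. Thus $\Gamma f+\lambda g_L\ge\gamma$ except at two points. The generalized Itô formula [9], or the chain rule if $\sigma=0$, now yields

$$f(Z(T))\ge f(z_0)+\gamma T-\lambda\Big(\int_0^Tg_L(Z(t))\,dt+\sum_{T_j\le T}c(\xi_j)\Big)+\mathcal M(T).$$

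Here $\mathcal M$ is a mean-zero martingale because $f'$ is bounded.

Suppose that the policy has finite average cost. Since $g_L(z)\ge\min(h,p)|z|$, the quantity $\mathbb E|Z(T)|$ is bounded along some sequence $T\to\infty$. So is $\mathbb E|f(Z(T))|$. Taking expectations and dividing by $T$ along this sequence shows that the average cost is at least $\gamma/\lambda$. Let $M\to\infty$. ∎

The function $\alpha(\tau)$ is a seminorm, and $\theta(\tau)$ is a nonnegative quadratic form divided by a positive linear form. Both are convex. By Lemma 1,

$$(\tau,Q)\mapsto F\big(Q,\alpha(\tau),\theta(\tau)\big)\ \text{ is convex and positively homogeneous} \tag{11}$$

on $\{\mu(\tau)>0,\ Q\ge0\}$.

**Remark 1.** The case $\sigma=0$, excluded from Theorem 1, is always stable. Indeed, (3) and (7) then give $V(\tau)\ge V(N)\mu(\tau)/\mu$ on $[0,1]^n$, so division by volume is in the core.

## 4. Analysis of the cost function

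Throughout this section $\alpha\ge0$ and $\theta>0$ are arbitrary. The variable $X=\alpha Y+\theta W$ has a bounded log-concave density. We use the following theorem of Efron [7]: if $X_1,\dots,X_k$ are independent with log-concave densities, then $\mathbb E[X_1\mid\sum_jX_j=z]$ is nondecreasing in $z$.

The first lemma says that noise lowers the marginal inventory cost of a larger order. Its proof is the Neyman–Pearson argument used to compare location experiments; see Lehmann [15].

**Lemma 2.** *If $Q>0$, $\alpha'\ge\alpha$ and $\theta'\ge\theta$, then $F_Q(Q,\alpha',\theta')\le F_Q(Q,\alpha,\theta)$.*

*Proof.* The variable $\alpha'Y+\theta'W$ is distributed as $X+X'$ for some $X'$ independent of $(U,X)$. This is clear for the normal part. For the exponential part, the ratio of Laplace transforms is

$$\frac{1+\theta t}{1+\theta't}=\frac{\theta}{\theta'}+\Big(1-\frac{\theta}{\theta'}\Big)\frac1{1+\theta't},$$

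which is the Laplace transform of a probability distribution.

Let $\Xi=QU+X$, $q$ and $\zeta$ be as in Lemma 1, and let $\zeta'$ correspond in the same way to $\Xi+X'$. By Efron's theorem, $\psi(z)=\mathbb E[U\mid\Xi=z]$ is nondecreasing. Both $\zeta$ and $\zeta'$ have mean zero and are functions of $(\Xi,X')$. Hence

$$\mathbb E[(\zeta-\zeta')U]=\mathbb E\big[(\zeta-\zeta')(\psi(\Xi)-\psi(q))\big].$$

The two factors on the right are nonnegative when $\Xi>q$ and nonpositive otherwise. Now apply (8). ∎

**Lemma 3.** *If $T$ has a log-concave density on $[0,1]$, then $2\operatorname{Var}T\le\mathbb E[T(1-T)]$.*

*Proof.* With $m=\mathbb ET$, the assertion is $3\operatorname{Var}T\le m(1-m)$. We reduce it to exponential densities by the crossing argument of Karlin and Novikoff [13].

Let $f$ be the density of $T$. Choose $z\in\mathbb R$ such that the density $f_z(t)\propto e^{2zt}$ on $[0,1]$ also has mean $m$. Since $f/f_z$ is log-concave, $\{f\ge f_z\}$ is an interval, with endpoints $t_1\le t_2$. Thus

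$$\int_0^1(t-t_1)(t-t_2)\big(f(t)-f_z(t)\big)\,dt\le0.$$

The two densities have the same mass and mean, so $f_z$ has at least the variance of $f$. It therefore suffices to treat $f_z$.

For $z=0$ equality holds. Otherwise $2T-1$ has mean $\ell=\coth z-1/z$ and variance $\nu=1/z^2-1/\sinh^2z$. We need $3\nu\le1-\ell^2$. Direct calculation gives

$$1-\ell^2-3\nu=\frac{2\,(z^2+z\sinh z\cosh z-2\sinh^2z)}{z^2\sinh^2z}.$$

The expression in parentheses equals $\sum_{k\ge3}(k/2-1)(2z)^{2k}/(2k)!$, which is nonnegative. ∎

**Lemma 4.** *On $Q>0$, the function $F_Q$ is positive and strictly increasing, while $F_Q/Q$ is nonincreasing and bounded.*

*Proof.* Let $G(z)=\mathbb E\,g(z+X)$. Then $G'(z)=(h+p)\mathbb P(X>-z)-p$ is Lipschitz and has exactly one zero. Its almost everywhere derivative $\varphi$ is bounded and log-concave.

We have $F=\min_s I(s,Q)$, where

$$I(s,Q)=\frac1Q\int_s^{s+Q}G(z)\,dz=\int_0^1G(s+Qt)\,dt.$$

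The function $I$ is twice continuously differentiable for $Q>0$. Put $M_k=\int_0^1t^k\varphi(s+Qt)\,dt$. Then $I_{ss}=M_0$, $I_{sQ}=M_1$ and $I_{QQ}=M_2$.

At a minimizing $s$ we have $\int_0^1G'(s+Qt)\,dt=0$. There $M_0>0$, since otherwise $G'$ would vanish on an interval. Let $T$ have the log-concave density $\varphi(s+Qt)/M_0$ on $[0,1]$. The implicit function theorem gives

$$F_{QQ}=M_2-\frac{M_1^2}{M_0}=M_0\operatorname{Var}T>0.$$

The envelope theorem and integration by parts give

$$F_Q=\int_0^1\Big(t-\frac12\Big)G'(s+Qt)\,dt=\frac{QM_0}{2}\,\mathbb E[T(1-T)].$$

Hence $F_Q/Q$ is positive and bounded. Lemma 3 yields $QF_{QQ}\le F_Q$, so $F_Q/Q$ is nonincreasing. ∎

**Remark 2.** For $c(Q)=K+c_1Q$, the optimal quantity solves $Q^2F_Q=\mu K$. This is condition (iii) of [20, Theorem 1]. Lemma 4 therefore says that multiplying $K$ by $t>1$ multiplies the optimal quantity by a factor between $t^{1/3}$ and $t^{1/2}$. The square-root bound is just convexity; compare Zheng [21]. The cube-root bound is the one that yields stability.

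**Lemma 5.** *The functions $R,u,v$ are continuous on $[0,\infty)$ and vanish at 0. Moreover:*

(i) *$u$ and $v$ are nondecreasing, and $u+v$ is strictly increasing;*

(ii) *$u+v\le R$, and $R(Q)/Q^2$ is nonincreasing;*

(iii) *$(u+v)/R\to1$ as $Q\downarrow0$.*

*Proof.* Continuity follows from Lemma 1. For $Q_1<Q_2$, Lemma 2 shows that $F(Q_2,\alpha,\theta)-F(Q_1,\alpha,\theta)$ is nonincreasing in $\alpha$ and in $\theta$. Hence $A$ and $B$ are nonincreasing in $Q$. Euler's identity $F=QF_Q+A+B$ gives

$$u+v=QF_Q-R. \tag{12}$$

The right side has derivative $QF_{QQ}>0$. This proves (i).

By Lemma 4,

$$R(Q)=\int_0^QF_Q(t,\alpha,\theta)\,dt\ge\tfrac12QF_Q(Q,\alpha,\theta).$$

This shows that $R/Q^2$ is nonincreasing, and with (12) it proves (ii).

Finally, $F_Q/Q$ has a finite positive limit at 0. So $QF_Q/R\to2$, and (iii) follows from (12). ∎

## 5. Stable allocations

*Proof of Theorem 1.* By Lemma 5(i) and (ii), the ratio in (5) has a positive denominator and a nonnegative numerator. It is at most $R/(u+v)$, which tends to 1 as $Q\downarrow0$. Hence $0\le\rho\le1$. If $L=0$ then $u=0$ and $v/R\to1$, so $\rho=0$.

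Define

$$d_i(Q)=-\beta_i\big(u(Q)+2v(Q)\big)-w_i\big(R(Q)-v(Q)\big).$$

By (5), statement (i) holds if and only if $d_i(Q)\le0$ for all $i$ and all $Q>0$.

Write $\partial_i=\partial/\partial\tau_i$. At $\tau=\mathbf 1$ we have $\partial_i\alpha=\beta_i\alpha$ and $\partial_i\theta=(2\beta_i-w_i)\theta$. Therefore

$$\partial_iC(\mathbf 1,Q)=w_i\mu a(Q)+\beta_iA(Q)+(2\beta_i-w_i)B(Q).$$

Since $F(0,\alpha,\theta)=A(0)+B(0)$, we have $\mu a(Q)=C(\mathbf 1,Q)-R(Q)-A(0)-B(0)$. Substituting this and using (4), we obtain

$$\partial_iC(\mathbf 1,Q)=x_i^*+w_i\big(C(\mathbf 1,Q)-V(N)\big)+d_i(Q). \tag{13}$$

*(i) implies (ii).* Clearly $\sum_ix_i^*=V(N)$. Fix $Q>0$ and a nonzero $\tau\in[0,1]^n$. By (11), $C(\cdot,Q)$ is convex, whatever the ordering cost. Using (13) and $d_i\le0$,

$$\begin{aligned}
C(\tau,Q)&\ge C(\mathbf 1,Q)-\sum_i(1-\tau_i)\,\partial_iC(\mathbf 1,Q)\\
&\ge\sum_i\tau_ix_i^*+\Big(\sum_i\tau_iw_i\Big)\big(C(\mathbf 1,Q)-V(N)\big)\\
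&\ge\sum_i\tau_ix_i^* .
\end{aligned}$$

Taking the infimum over $Q$ gives $V(\tau)\ge\sum_i\tau_ix_i^*$, which proves (ii).

That (ii) implies (iii) is immediate.

*(iii) implies (i).* Suppose that (i) fails, so that $d_j(Q_2)>0$ for some $j$ and $Q_2>0$. Since $d_i(0+)=0$ for all $i$, we can choose $Q_1\in(0,Q_2)$ with

$$\delta:=d_j(Q_2)+\sum_{i\ne j}d_i(Q_1)>0.$$

We construct a discount under which both quantities are optimal for the pool. For $l=1,2$, put $K_l=Q_l^2F_Q(Q_l,\alpha,\theta)/\mu$. Lemma 4 gives $0<K_1<K_2$. The convex function $\mu K_l/Q+F(Q,\alpha,\theta)$ is minimized at $Q_l$, and its minimum values satisfy $\gamma_1<\gamma_2$. Choose $c_2>0$ and $c_1=c_2+(\gamma_2-\gamma_1)/\mu$. For the resulting cost (2),

$$C(\mathbf 1,Q_1)=C(\mathbf 1,Q_2)=V(N).$$

Let $e_i$ be the $i$th unit vector. In a core allocation of the $k$-fold subdivision, each outlet of retailer $i$ pays at least $V(N)-V(\mathbf 1-e_i/k)$. By (3) and (13), for either $l$ this is at least

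$$C(\mathbf 1,Q_l)-C(\mathbf 1-e_i/k,Q_l)=\frac{x_i^*+d_i(Q_l)}{k}+o(1/k).$$

Use $l=2$ for $i=j$ and $l=1$ otherwise, and sum over all outlets. The total payment is at least $V(N)+\delta+o(1)$. Hence the core is empty for all large $k$, and (iii) fails. ∎

*Proof of Theorem 2.* Suppose first that $a$ is convex. Put $w(\tau)=\mu(\tau)/\mu$, and on the half-space $\{w>0\}$ define

$$\hat V(\tau)=\inf_{Q>0}\Big\{\mu\,w(\tau)\,a\Big(\frac{Q}{w(\tau)}\Big)+F\big(Q,\alpha(\tau),\theta(\tau)\big)\Big\}. \tag{14}$$

The first term is the perspective of a convex function. By (11), the expression in braces is jointly convex and positively homogeneous in $(\tau,Q)$. Hence $\hat V$ is finite, convex and positively homogeneous.

As in Aubin [1], a subgradient $x$ of $\hat V$ at $\mathbf 1$ satisfies $x\cdot\tau\le\hat V(\tau)$, with equality at $\mathbf 1$. We have $\hat V(\mathbf 1)=V(N)$. Since $a$ is nonincreasing, we also have $\hat V(\tau)\le V(\tau)$ whenever $0<w(\tau)\le1$. Thus $x$ is in the core.

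Now suppose that $a$ is not convex. Treat $\mu$ and $\sigma$ as free parameters, and write

$$C(Q;\mu,\sigma)=\mu a(Q)+F\big(Q,\sigma\sqrt L,\sigma^2/(2\mu)\big),\qquad V(\mu,\sigma)=\min_{Q\ge0}C(Q;\mu,\sigma).$$

*Step 1: a system with two optimal quantities.* There are $0<Q_-<Q_+$ and $t\in(0,1)$ such that, with $Q_0=tQ_-+(1-t)Q_+$,

$$\eta:=a(Q_0)-ta(Q_-)-(1-t)a(Q_+)>0.$$

Since $a$ is nonincreasing, $a(Q_0)-a(Q_+)\ge\eta$. Choose first $\mu_-$ small, then $\mu_+>\mu_-$ large, and then $\sigma>0$ small, so that $\varepsilon_0=F(0,\sigma\sqrt L,\sigma^2/(2\mu_-))$ satisfies

$$\mu_-a(Q_-)+\kappa Q_-+\varepsilon_0<\kappa Q_0,\qquad \kappa Q_++\varepsilon_0<\mu_+\eta,\qquad \varepsilon_0<\mu_-\eta. \tag{15}$$

For $\mu\in[\mu_-,\mu_+]$, inequality (7) gives

$$0\le C(Q;\mu,\sigma)-\mu a(Q)-\kappa Q\le\varepsilon_0.$$

Compare the minimum of $C$ over $[0,Q_0]$ with its minimum over $[Q_0,\infty)$. By the first two inequalities in (15), the former is smaller at $\mu_-$ and the latter is smaller at $\mu_+$.

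Both minima are attained. Both are continuous in $\mu$, because for $\mu\le\mu'$,

$$C(Q;\mu,\sigma)-\frac{\sigma^2}{2}\Big(\frac1\mu-\frac1{\mu'}\Big)H(W)\le C(Q;\mu',\sigma)\le\frac{\mu'}{\mu}\,C(Q;\mu,\sigma).$$

So the two minima agree at some $\mu$, which we now fix. By the third inequality in (15), $C(Q_0)>tC(Q_-)+(1-t)C(Q_+)$, so $Q_0$ is not a minimizer. Hence there are global minimizers $Q_1<Q_0<Q_2$.

*Step 2: three retailers.* We have $\sigma\,\partial C/\partial\sigma=A(Q)+2B(Q)$, which is strictly decreasing in $Q\ge0$ by Lemma 5(i). Therefore, for a sufficiently small $\varepsilon\in(0,\sigma)$,

$$C(Q_2;\mu,\sigma+\varepsilon)+C(Q_1;\mu,\sigma-\varepsilon)<2V(\mu,\sigma). \tag{16}$$

Let $\omega$ be a standard Brownian motion. For small $\delta>0$, take

$$D_1(t)=(\mu-2\delta)t+\sigma\omega(t),\qquad D_2(t)=\delta t+\varepsilon\omega(t),\qquad D_3(t)=\delta t-\varepsilon\omega(t).$$

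Then $V(N)=V(\mu,\sigma)$, and

$$V(\{1,2\})\le C(Q_2;\mu-\delta,\sigma+\varepsilon),\qquad V(\{1,3\})\le C(Q_1;\mu-\delta,\sigma-\varepsilon).$$

Also, $V(\{2,3\})=\min_Q\{2\delta a(Q)+\kappa Q\}\to0$ as $\delta\downarrow0$. By (16), for small $\delta$,

$$V(\{1,2\})+V(\{1,3\})+V(\{2,3\})<2V(N).$$

Adding the core constraints of the three pairs would give the opposite inequality. Hence the core is empty. ∎

*Proof of Theorem 3.* The charges clearly sum to $V(J)$. By homogeneity,

$$\frac{V_0(J)}{\sigma^2(J)}=F\Big(0,\frac{\sqrt L}{\sigma(J)},\frac1{2\mu(J)}\Big).$$

Both $\sigma(J)$ and $\mu(J)$ increase with $J$, so this is nonincreasing in $J$ by Lemma 1.

Write $R(Q;\alpha,\theta)=F(Q,\alpha,\theta)-F(0,\alpha,\theta)$. By (3),

$$\frac{V(J)-V_0(J)}{\mu(J)}=\min_{Q\ge0}\Big\{a(Q)+\frac{R(Q;\alpha(J),\theta(J))}{\mu(J)}\Big\}. \tag{17}$$

Let $J\subseteq J'$, and put $r=\mu(J)/\mu(J')\le1$, $\alpha'=\alpha(J')$ and $\theta'=\theta(J')$. Then $\alpha(J)\le\alpha'/r$ and $\theta(J)\le\theta'/r$. Lemma 2, homogeneity and Lemma 5(ii) give, in turn,

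$$R(Q;\alpha(J),\theta(J))\ge R\Big(Q;\frac{\alpha'}r,\frac{\theta'}r\Big)=\frac1r\,R(rQ;\alpha',\theta')\ge r\,R(Q;\alpha',\theta').$$

Thus (17) is also nonincreasing in $J$. ∎

## 6. General lead-time demand

In this section we drop the Brownian assumption and restrict every group to $(r,Q)$ policies. Retailer $i$ has demand rate $\mu_i>0$ and an integrable lead-time demand $X_i$, and we write $X_J=\sum_{i\in J}X_i$.

We use the standard model in which the stationary inventory position is uniform on $(r,r+Q]$ and independent of lead-time demand; see Zheng [21]. The cost of group $J$ is then

$$\widetilde V(J)=\inf_{Q>0}\big\{\mu(J)a(Q)+H(QU-X_J)\big\},$$

where $U$ is independent of $(X_1,\dots,X_n)$. We do not claim that $(r,Q)$ policies are optimal among all policies in this generality.

**Theorem 4.** *The core of $\widetilde V$ is nonempty in each of the following cases.*

(i) *The function $a$ is convex, and the joint distribution of the $X_i$ is arbitrary.*

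(ii) *The ordering cost is arbitrary, and $\mathbb E[X_i\mid X_N]=\psi_i(X_N)$ with $\psi_i$ nondecreasing for every $i$.*

Condition (ii) holds for independent demands with log-concave densities, by Efron's theorem. It also holds for jointly normal demands with $\operatorname{Cov}(X_i,X_N)\ge0$ for all $i$. Sharing risk through these conditional means is an idea of Denuit and Dhaene [6].

*Proof.* For (i), repeat the argument based on (14). Replace the term involving $F$ by $H(QU-\sum_i\tau_iX_i)$, which is also convex and positively homogeneous in $(\tau,Q)$.

For (ii), let $\psi_J=\sum_{i\in J}\psi_i$, and let $q$ be a $p/(h+p)$-quantile of $X_N$. Then $\psi_J(q)$ is such a quantile of $\psi_J(X_N)$, so

$$H(-\psi_J(X_N))=\mathbb E\,g\big(\psi_J(q)-\psi_J(X_N)\big).$$

The variables $\psi_i(q)-\psi_i(X_N)$ never have opposite signs. Hence the right side equals $\sum_{i\in J}y_i$, where $y_i=H(-\psi_i(X_N))$. In particular, $\sum_{i\in N}y_i=H(-X_N)$.

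Put $\widetilde R(Q)=H(QU-X_N)-H(-X_N)$, which is nonnegative by (6). By (6) and subadditivity,

$$H(QU-X_J)\ge H\big(QU-\psi_J(X_N)\big)\ge H(QU-X_N)-\sum_{i\notin J}y_i=\widetilde R(Q)+\sum_{i\in J}y_i.$$

Since $\mu(J)\le\mu$, it follows that

$$\widetilde V(J)\ge\sum_{i\in J}y_i+\frac{\mu(J)}{\mu}\inf_{Q>0}\big\{\mu a(Q)+\widetilde R(Q)\big\}=\sum_{i\in J}\Big[y_i+w_i\big(\widetilde V(N)-H(-X_N)\big)\Big],$$

with equality for $J=N$. The terms in square brackets form a core allocation. ∎
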